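# Three Regret Rates for Online KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL regularization is standard in the post-training of language models, and it is known to yield logarithmic regret when the eluder dimension is small. We determine its effect on arbitrary finite classes of episodic environments, including partially observed ones, in which the agent may end an episode early. In the worst case over prompts, rewards and reference policies, and up to factors polynomial in the regularization parameter $\eta$ and the problem size, the exponent of $T$ in the minimax regret is $0$, $1/2$ or $1$. No other exponent occurs. The exponent is $0$ exactly when standard RL on the same class is mistake-bounded, and it is at most $1/2$ exactly when standard RL is PAC learnable. Every PAC learnable class also has regularized sample complexity $\widetilde O(1/\varepsilon)$. The main tool is a black-box reduction that holds for each fixed reference policy. It shows that, up to a constant factor and an additive estimation term, regularized regret equals the cost of solving an unregularized problem to accuracy $1/(4\eta H)$, where $H$ is the horizon.

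## 1 Introduction

We study online reinforcement learning (RL) in which the learner maximizes reward minus $\eta^{-1}$ times the KL divergence to a reference policy. This is the usual objective in RL from human feedback (Ouyang et al., 2022).

Early analyses of this objective gave the same rates as standard RL (Xiong et al., 2024; Xie et al., 2024). Zhao et al. (2025) asked whether regularization makes online learning more efficient when no coverage is assumed. They proved logarithmic regret for classes of small eluder dimension. For contextual bandits, Wang et al. (2026) removed the eluder dimension at the price of a factor $e^{2\eta}$.

These results leave the general comparison open. Many classes that standard RL can learn have exponential eluder dimension, and a bound exponential in $\eta$ says little when regularization is weak. We therefore ask:

> *For which classes does KL regularization speed up online RL at a cost polynomial in $\eta$, and by how much?*

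Our answer is stated in terms of standard RL. The contributions are as follows.

- **A reduction (Theorem 4.1).** For each class and reference policy, we consider standard RL in the same environment with random posted prices on the actions, and forgive errors below $1/(4\eta H)$. The minimax regret of this problem equals the minimax regularized regret, up to a factor $30$ and an additive $O(\eta H^2\log N)$. Here $N$ is the size of the class.
- **A trichotomy (Theorem 5.1).** The regularized regret exponent is $0$, $1/2$ or $1$. Any polynomially sublinear regret bound can be improved to $\widetilde O(\sqrt T)$, and any bound polynomially below $\sqrt T$ can be improved to a polylogarithmic one. Standard RL, in contrast, has exponents arbitrarily close to $1$.
- **Fast rates for all learnable classes (Theorem 5.2).** Any polynomial sample complexity in standard RL, of whatever degree, becomes $\widetilde O(1/\varepsilon)$ under regularization. This covers low-rank MDPs with unknown features, for which we also show that logarithmic regret is impossible in general.

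## 2 Related Work

| Result | Scope | Regularized regret |
|---|---|---|
| Zhao et al. (2025) | eluder dimension $d$, Bellman completeness | $\widetilde O(\eta H^2d\log N)$ |
| Ji et al. (2026) | $K$-armed bandits | $\widetilde\Theta(\min\{\eta K,\sqrt{KT}\})$ |
| Wang et al. (2026) | contextual bandits, any finite class | $\widetilde O(\eta e^{2\eta}\log N)$ |
| Theorem 4.1 | any finite class, each task | $\Theta(\text{lenient regret})+O(\eta H^2\log N)$ |
| Theorem 5.1 | any finite class, worst task | exponent $0$, $1/2$ or $1$, with exact criteria |

*Table 1. In each row, $N$ is the size of the class used by that result.*

**KL-regularized RL.** Besides the results in Table 1, $1/\varepsilon$ rates are known for pure exploration in tabular MDPs (Tiapkin et al., 2023), under coverage (Zhao et al., 2024), and with a generative model (Liu, 2026). Hong et al. (2026) treat misspecification. To our knowledge, no necessary and sufficient condition for logarithmic regret was known.

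**Mistake bounds and classifications.** Our mistake bound is an action-level form of the sample complexity of exploration (Kakade, 2003). Lenient regret is due to Merlis and Mannor (2021). Our star number adapts those of Hanneke and Yang (2015) and Foster et al. (2021a); the latter relate it to gap-dependent regret in contextual bandits. The $\sqrt T$ obstruction is the one found in apple tasting (Helmbold et al., 2000). Classifications of rates are known for apple tasting (Raman et al., 2024) and partial monitoring (Bartók et al., 2014).

**Borrowed tools.** The link between soft Bellman equations and Gumbel perturbations is classical (Rust, 1987). We also use the Prod update (Cesa-Bianchi et al., 2007), minimax exploration around an online estimate (Foster et al., 2021b), and layer-by-layer training (Ross and Bagnell, 2010).

**Notation.** Let $D(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Then $\sqrt D$ is a metric, $\mathrm{TV}^2\le D\le2$, and $P(E)\le2P'(E)+2D(P,P')$ for every event $E$. We write $\mathrm{clip}(y;a,b)$ for the point of $[a,b]$ nearest to $y$. The symbol $\widetilde O$ hides logarithmic factors other than $\log N$. Throughout, $\eta\ge1$ and $T\ge2$.

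## 3 Background

### 3.1 KL-Regularized Reinforcement Learning

Fix a finite action set $\mathcal A$, a finite observation set and a horizon $H$. A *state* is a history $(o_1,a_1,\dots,o_h)$, and it is terminal when $h=H+1$. An *environment* $M$ gives the law of the next observation at each state and action.

One action, **stop**, leads directly to a terminal state and produces no observation, like an end-of-sequence token. It is needed only for the lower bound in Theorem 5.3(a).

The true environment $M^*$ belongs to a known class $\mathcal M$ of size $N\ge2$. Contextual bandits, MDPs and POMDPs are special cases. Unknown or noisy rewards are included among the observations.

A *prompt* consists of a nonterminal start state, a reward function $R$ from terminal states to $[0,1]$, and a reference policy $\pi_{\rm ref}$. A *task* $\tau$ is a known, finitely supported distribution over prompts. Each episode begins with a fresh prompt, which we treat as part of the state. We write $s_h$ for the $h$-th state of the episode.

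An action is *allowed* if $\pi_{\rm ref}$ gives it positive probability. All policies use only allowed actions. The objective is

$$J(\pi)=\mathbb E^\pi\Big[R-\frac1\eta\sum_h\log\frac{\pi(a_h|s_h)}{\pi_{\rm ref}(a_h|s_h)}\Big].$$

For an environment $M$, put $V_M=R$ at terminal states, and elsewhere

$$Q_M(s,a)=\mathbb E_M[V_M(s')\mid s,a],\qquad V_M(s)=\frac1\eta\log\sum_a\pi_{\rm ref}(a|s)e^{\eta Q_M(s,a)}.$$

These values lie in $[0,1]$. Let $\pi_M=\pi_{\rm ref}\,e^{\eta(Q_M-V_M)}$, and write $Q^*,V^*,\pi^*$ when $M=M^*$. Telescoping gives

$$Y^*:=R-\frac1\eta\sum_h\log\frac{\pi^*(a_h|s_h)}{\pi_{\rm ref}(a_h|s_h)}=V^*(s_1)+\sum_h\big[V^*(s_{h+1})-Q^*(s_h,a_h)\big].\tag{1}$$

Thus $|Y^*|\le H+1$, and $\mathbb EY^*=J(\pi^*)$ however the actions are chosen. Consequently

$$\mathrm{gap}(\pi):=J(\pi^*)-J(\pi)=\frac1\eta\,\mathbb E^\pi\sum_h\mathrm{KL}\big(\pi(\cdot|s_h)\,\|\,\pi^*(\cdot|s_h)\big).\tag{2}$$

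A learner selects a policy $\pi_t$ in episode $t$ and observes one trajectory of it. Define

$$\mathrm{Reg}_\eta(T;\tau)=\inf_{\text{learner}}\ \max_{M^*\in\mathcal M}\ \mathbb E\sum_{t=1}^T\mathrm{gap}(\pi_t),\qquad \mathrm{Reg}_\eta(T)=\sup_\tau\mathrm{Reg}_\eta(T;\tau).$$

Playing $\pi_{\rm ref}$ shows that $\mathrm{Reg}_\eta(T)\le T$.

### 3.2 Standard Reinforcement Learning

Standard RL maximizes $\mathbb E^\pi R$ over the same policies. Let $Q^{\rm std}$ and $V^{\rm std}$ be its optimal value functions, and let $\Delta\in(0,1]$. None of the following quantities involves $\eta$.

**Definition 3.1 (Sample complexity).** $S(\Delta)$ is the least number of episodes with which, for every single-prompt task, some learner returns a $\Delta$-optimal policy with probability at least $9/10$ under each $M^*\in\mathcal M$.

**Definition 3.2 (Mistake bound).** A step is a *$\Delta$-mistake* if $V^{\rm std}(s_h)-Q^{\rm std}(s_h,a_h)\ge\Delta$. We write $\mathrm{Mis}(\Delta,T)$ for the supremum over tasks of the minimax expected number of $\Delta$-mistakes in $T$ episodes.

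A *probe* $z$ is a state together with a deterministic policy to be followed from it. We write $D_z(M,M')$ and $\mathrm{TV}_z(M,M')$ for the distances between the resulting trajectory laws.

**Definition 3.3 (Star number).** $\mathfrak s(\Delta)$ is the largest $m$ for which there are $M_0,\dots,M_m\in\mathcal M$ and probes $z_1,\dots,z_m$, with repetitions allowed, such that for all $1\le i\le m$,

$$\mathrm{TV}_{z_i}(M_i,M_0)>\Delta,\qquad\sum_{1\le j\le m,\ j\ne i}\big[D_{z_j}(M_i,M_0)+D_{z_i}(M_j,M_0)\big]\le1.$$

## 4 A Reduction to Standard RL

### 4.1 The Proposed Algorithm and Result

The *priced problem* of a task is the following unregularized problem. At each nonterminal state $s$, the agent sees fresh independent standard Gumbel variables $G(a)$, one per allowed action. Action $a$ then costs

$$c(a)=\frac1\eta\Big(\max_b\big[G(b)+\log\pi_{\rm ref}(b|s)\big]-G(a)-\log\pi_{\rm ref}(a|s)\Big).$$

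So one action, distributed as $\pi_{\rm ref}$, is free, and the others have posted prices. The agent maximizes $R$ minus the prices paid. The only unknown is still $M^*$.

Recall that for weights $w\ge0$, the maximizer of $G+\log w$ has law $w/\sum w$, and the maximum is distributed as a standard Gumbel variable plus $\log\sum w$. By backward induction, the optimal value at $s$ before the prices are shown is $V^*(s)$. Hence the suboptimality of the action taken at step $h$ is

$$g_h=\max_b\,[Q^*(s_h,b)-c(b)]-[Q^*(s_h,a_h)-c(a_h)]=\frac{\max_bZ(b)-Z(a_h)}{\eta},\tag{3}$$

where $Z=G+\log\pi^*(\cdot|s_h)$.

Let $x_h$ consist of $s_h$ and the Gumbel variables of earlier steps. A *priced policy* is a deterministic map $\sigma(x_h,G)$ to an action. Its *lenient loss* is

$$\ell(\sigma)=\mathbb E^\sigma\sum_h\Big(g_h-\frac1{4\eta H}\Big)_+ .$$

Let $\mathrm{Len}_\eta(T;\tau)$ be the minimax value of $\mathbb E\sum_{t\le T}\ell(\sigma_t)$ over possibly randomized learners for the priced problem.

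**Theorem 4.1.** For every class $\mathcal M$ and every task $\tau$,

$$\mathrm{Len}_\eta(T;\tau)\ \le\ \mathrm{Reg}_\eta(T;\tau)\ \le\ 30\,\mathrm{Len}_\eta(T;\tau)+6\eta(H+3)^2\log N.$$

The upper bound is attained by Algorithm 1, which uses the priced learner as a black box. We write $\omega$ for a trajectory together with its Gumbel variables, and $p(\omega)=\prod_hp(a_h|x_h)$ for any action kernel $p$.

**Algorithm 1 (Refinement).** Set $\alpha=1/(4H)$, $B=H+3$ and $\lambda=1/(6\eta B^2)$. Let $q$ be uniform on $\mathcal M$. In each episode:

1. Let $\sigma$ be the priced learner's current policy, and $\mu(a|x)=\Pr_G(\sigma(x,G)=a)$. For each $M\in\mathcal M$, put
$$p_M(a|x)\propto\mathrm{clip}\big(\pi_M(a|s);\,e^{-\alpha}\mu(a|x),\,e^{\alpha}\mu(a|x)\big).$$
2. Draw $M\sim q$ and act by $p_M$. After each action $a_h$, draw that step's $G$ conditionally on $\sigma(x_h,G)=a_h$.
3. Put $\bar p(\omega)=\sum_Mq(M)p_M(\omega)$ and $Y=R-\eta^{-1}\log(\bar p(\omega)/\pi_{\rm ref}(\omega))$. Multiply each $q(M)$ by $1+\lambda\xi_M$, where
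$$\xi_M=\big(p_M(\omega)/\bar p(\omega)-1\big)\,\mathrm{clip}(Y;-B,B).$$
4. With probability $\mu(\omega)/(2\bar p(\omega))$, give $\omega$ to the priced learner as its next episode.

The policy $\pi_t$ is the one that step 2 induces on the real states.

**Remark 4.2.** Let $H=1$, and let $d_u$ be the eluder dimension of the mean rewards at scale $u$. For optimistic least squares with the prices subtracted, $g_1$ is at most the confidence width, with probability at least $1-1/T$. This width exceeds $u$ in $O(d_uu^{-2}\log(NT))$ rounds (Russo and Van Roy, 2013, Proposition 3). Integrating over $u\ge1/(4\eta)$ gives regularized regret $O(\eta(1+d_{1/(4\eta)})\log(NT))$. This is the bandit rate of Zhao et al. (2025), with the eluder dimension taken at a scale independent of $T$.

**Remark 4.3.** The prices cannot be omitted for a fixed task. Suppose a known arm pays $1$, an unknown one of $K\ge12$ further arms pays $1$, and the rest pay $0$. Standard regret is zero. With a uniform reference and $\eta=\log K$, however, $\pi^*$ gives the hidden arm mass above $1/3$. On average over its location, $\pi_t$ gives it mass at most $t/K$. By Pinsker's inequality, the regularized regret after $K/6$ rounds is $\Omega(K/\log K)$.

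### 4.2 Proof Outline of Theorem 4.1

**Review of previous analysis.** Zhao et al. (2025) bound the gap by a squared optimistic bonus. One confidence width then controls both exploration and estimation, so the eluder dimension is needed at every accuracy.

**Our analysis.** We separate these two roles. Details are in Appendix A.

*Part I: Coarse decisions determine $\pi^*$ multiplicatively.* An agent whose errors are below $\alpha/\eta$ chooses every action, however rare, with probability within a factor $e^{\alpha}$ of $\pi^*$. Violations of this relation are paid for by the lenient loss.

*Part II: Refinement needs no exploration.* All the policies $p_M$ have comparable trajectory laws. Each episode therefore evaluates all of them, and the curvature of the KL term absorbs the variance.

*Part III: The coarse learner is never run.* Running $\sigma$ itself could cost order $1/\eta$ per episode. Rejection sampling instead turns half of the refined episodes into exact samples of $\sigma$.

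## 5 The Three Regimes

### 5.1 The Proposed Algorithm and Result

A *family* is a sequence of classes $(\mathcal M_n)$ with $H$, $\log|\mathcal A|$ and $\log N$ at most polynomial in $n$. We call it

- *learnable* if $S(\Delta)\le\mathrm{poly}(n,1/\Delta)$;
- *mistake-bounded* if $\mathrm{Mis}(\Delta,T)\le\mathrm{poly}(n,1/\Delta,\log T)$.

Its *regret exponent* $\kappa$ is the infimum of those $b\ge0$ for which $\mathrm{Reg}_\eta(T)\le\mathrm{poly}(n,\eta)\,T^b$ for all $n,\eta,T$.

**Theorem 5.1 (Trichotomy).** Every family falls into exactly one of three cases.

1. It is mistake-bounded, or equivalently $\mathfrak s(\Delta)\le\mathrm{poly}(n,1/\Delta)$. Then $\kappa=0$, and $\mathrm{Reg}_\eta(T)\le\mathrm{poly}(n,\eta)\log^3T$.
2. It is learnable but not mistake-bounded. Then $\kappa=1/2$, and $\mathrm{Reg}_\eta(T)\le\mathrm{poly}(n,\eta)\sqrt T\log T$.
3. It is not learnable. Then $\kappa=1$.

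The theorem follows from the next two, which hold for each individual class.

**Theorem 5.2 (Upper bounds).** Let $\Delta=1/(64\eta H^2)$ and $\Lambda=2+\log(|\mathcal A|HT)$.

(a) $\mathrm{Reg}_\eta(T)=O\big(H^3(\mathfrak s(\Delta)+\Delta^{-2})\,\Lambda\log(NT)\log T\big)$.

(b) $\mathrm{Reg}_\eta(T)=O\big(H^2\sqrt{(S(\Delta)+\Delta^{-2})\,T\Lambda\log(NT)}\big)$.

(c) For every task and $\varepsilon\in(0,1]$, a policy with expected gap at most $\varepsilon$ can be found in $O\big(H^3(S(\Delta)+\Delta^{-2})\,\varepsilon^{-1}\log(NH/\varepsilon)\big)$ episodes.

**Theorem 5.3 (Lower bounds).** Let $\Delta\in(0,1]$.

(a) $\mathrm{Mis}(\Delta/2,T)\ge\frac1{100}\min\{\mathfrak s(\Delta),\lfloor\sqrt{T/8}\rfloor\}$.

(b) If $\eta\ge4(H\log|\mathcal A|+\log(HT))/\Delta$, then $\mathrm{Reg}_\eta(T)\ge\frac\Delta4\mathrm{Mis}(\Delta,T)-1$.

(c) If $\eta\ge20H\log|\mathcal A|/\Delta$ and $T<S(\Delta)$, then $\mathrm{Reg}_\eta(T)\ge\Delta T/20$.

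The upper bounds come from giving the following priced learner to Algorithm 1. A *baseline* is a tuple $(\widehat M_1,\dots,\widehat M_H)\in\mathcal M^H$. At step $h$ it maximizes $Q_{\widehat M_h}(s_h,a)-c(a)$, so its action has law $\pi_{\widehat M_h}(\cdot|s_h)$.

**Algorithm 2 (Layered probing).** Start from any baseline. For epochs $k=0,1,\dots$, set $\epsilon=2^{-k}$, and for $h=1,\dots,H$:

1. Run the block of episodes in Lemma B.3. Each episode follows the baseline, except that it may switch to a probe at step $h$.
2. Replace $\widehat M_h$ by the output of the block.

Parts (b) and (c) use a single epoch with a suitable $\epsilon$.

**Example 5.4 (Slow standard rates become logarithmic).** Fix an integer $d\ge1$. For each $1\le k\le n$, take a group of $2^{kd}$ Bernoulli arms of mean $1/2$. An environment raises one arm, in some group $k$, by $2^{-k-1}$. The usual multi-armed bandit bounds give standard regret exponent $(d+1)/(d+2)$.

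In a star, every probe is one of $O(\Delta^{-d})$ arms. An arm has only two possible means, so it occurs at most $1+\Delta^{-2}$ times. Hence $\mathfrak s(\Delta)=O(\Delta^{-d-2})$ and $\kappa=0$.

**Example 5.5 (Two actions can force $\sqrt T$).** Take $H=1$, contexts $x\in\{1,\dots,2^n\}$, and actions stop and go. Going returns the bit $\mathbf 1\{x=i\}$ under $M_i$, and $0$ under $M_0$. The family is learnable and $\mathfrak s(1/2)\ge2^n$, so $\kappa=1/2$.

The hard task in our proof has a uniform reference, which covers every policy within a factor $2$. At $T=8\cdot4^n$ and $\eta=\Theta(\log T)$, its regret is $\Omega(\sqrt T)$. Thus the exponential dependence on $\eta$ in Wang et al. (2026) is unavoidable, even under coverage.

**Example 5.6 (Low-rank MDPs).** Families of rank-$d$ MDPs with unknown features are learnable when $d$ and $|\mathcal A|$ are polynomial in $n$ (Lemma D.2). They therefore have regularized sample complexity $\mathrm{poly}(n,\eta)\cdot\widetilde O(1/\varepsilon)$, and $\kappa\le1/2$. Example 5.5 has rank two, so the exponent $1/2$ is attained.

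### 5.2 Proof Outline of Theorem 5.1

Details are in Appendices B and C.

*Part I: Detecting coarse errors.* By Theorem 4.1, we need $Q^*$ only to an accuracy independent of $T$, on a fraction $1-\epsilon$ of the states. A standard PAC learner gives a test for such errors at any one state, so $\widetilde O(1/\epsilon)$ episodes suffice. If the star number is small, only an $O(\epsilon)$ fraction of these episodes needs to run a probe.

*Part II: Stable state distributions.* Until it first meets a coarse error, every baseline has a trajectory law within a factor $2$ of that of $\pi^*$. Retraining early layers therefore preserves the accuracy of later ones. Each epoch then has only polylogarithmic cost.

*Part III: No intermediate rates.* A star of size $m$ forces $\Omega(m)$ mistakes in $O(m^2)$ episodes. So any regret exponent below $1/2$ bounds the star number. Similarly, any exponent below $1$ yields a PAC learner.

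## 6 Conclusion

KL regularization improves the sample complexity of every learnable class to $\widetilde O(1/\varepsilon)$. It gives polylogarithmic regret exactly for the classes that are already mistake-bounded in standard RL. Both facts arise because exploration is needed only down to an accuracy set by $\eta$ and $H$.

The trichotomy concerns the worst case over tasks with a known prompt distribution, and its gap between $0$ and $1/2$ uses the stop action. Theorem 4.1 needs neither the worst case over tasks nor that action. We have not optimized the polynomial factors in Theorem 5.2, and our algorithms enumerate the class. Sharper factors and efficient implementations remain open.

## Appendix A. Proofs for the Reduction

**Lemma A.1 (Clipping).** Let $\pi$ be a positive probability vector and $Z=G+\log\pi$. Let $A$ be an action chosen as a function of $G$, let $\mu$ be its law, and put $\gamma=\max Z-Z(A)$. For $0\le\alpha\le1/4$, let $p$ be the normalization of $p_0=\mathrm{clip}(\pi;e^{-\alpha}\mu,e^\alpha\mu)$. Then

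$$\mathrm{KL}(p\|\pi)\le3\,\mathbb E(\gamma-\alpha)_+.$$

*Proof.* Fix a set $U$ of actions and $v\ge0$. If $A\in U$ and $\gamma\le v$, then $\max_UZ+v\ge\max_{U^c}Z$. The latter event has probability

$$\frac{e^v\pi(U)}{e^v\pi(U)+\pi(U^c)}\le e^v\pi(U).$$

Similarly, the event $\max_UZ-v>\max_{U^c}Z$ has probability at least $e^{-v}\pi(U)$, and it forces $A\in U$ or $\gamma>v$. Maximizing over $U$ in each case gives

$$\sum_a(\mu(a)-e^v\pi(a))_+\le\Pr(\gamma>v),\qquad\sum_a(e^{-v}\pi(a)-\mu(a))_+\le\Pr(\gamma>v).\tag{4}$$

Let $\phi(y)=y\log y-y+1\ge0$. For an action with $p_0=e^{-\alpha}\mu>\pi$, direct integration gives

$$\int_\alpha^\infty(\mu-e^v\pi)_+\,dv=e^\alpha\pi\,\phi(p_0/\pi).$$

For an action with $p_0=e^\alpha\mu<\pi$, it gives

$$\int_\alpha^\infty(e^{-v}\pi-\mu)_+\,dv=e^{-\alpha}\pi\,\phi(p_0/\pi).$$

All other actions have $p_0=\pi$. Integrating (4) therefore yields

$$\sum_a\pi\,\phi(p_0/\pi)\le(e^\alpha+e^{-\alpha})\,\mathbb E(\gamma-\alpha)_+.$$

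Put $w=\sum_ap_0(a)\ge e^{-\alpha}$. The left side equals $w\,\mathrm{KL}(p\|\pi)+\phi(w)$. The claim follows since $1+e^{2\alpha}\le3$. ∎

**Proposition A.2.** Run steps 1–3 of Algorithm 1 with any priced policies $\sigma_t$, each chosen before its episode. Then

$$\mathbb E\sum_{t\le T}\mathrm{gap}(\pi_t)\le15\,\mathbb E\sum_{t\le T}\ell(\sigma_t)+6\eta B^2\log N.$$

*Proof.* In Steps 1–4 we condition on the past and consider one episode.

**Step 1: Trajectory laws.** Suppose actions are drawn from a kernel $p$ with the same support as $\mu$, and the Gumbel variables are drawn as in step 2 of the algorithm. The law of $\omega$ then has density $p(\omega)/\mu(\omega)$ with respect to its law under $\sigma$.

The normalizer of $p_M(\cdot|x)$ lies in $[e^{-\alpha},e^\alpha]$, and $2\alpha H=1/2$. Hence

$$p_M(\omega)/\mu(\omega)\in[e^{-1/2},e^{1/2}],\qquad\bar p(\omega)/\mu(\omega)\in[e^{-1/2},e^{1/2}].\tag{5}$$

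Put $Y_p=R-\eta^{-1}\log(p(\omega)/\pi_{\rm ref}(\omega))$ and $\mathrm{gap}(p)=J(\pi^*)-\mathbb E^pY_p$. By (1),

$$\mathrm{gap}(p)=\frac1\eta\mathbb E^p\log\frac{p(\omega)}{\pi^*(\omega)}=\frac1\eta\mathbb E^p\sum_h\mathrm{KL}\big(p(\cdot|x_h)\|\pi^*(\cdot|s_h)\big).$$

By Bayes' rule, $\bar p(\omega)$ is also a product of action kernels $\bar p(a_h|x_h)$. The played policy is $\pi_t(a|s)=\mathbb E[\bar p(a|x_h)\mid s_h=s]$. The environment's factors cancel from the conditional law of the Gumbel variables given the real history. So $\pi_t$ does not depend on $M^*$, and the learner can equivalently run $\pi_t$ and draw these variables afterwards. Convexity of KL gives $\mathrm{gap}(\pi_t)\le\mathrm{gap}(\bar p)$.

**Step 2: The correct candidate.** Write $p_*=p_{M^*}$. Apply Lemma A.1 at each $x_h$, where $\gamma=\eta g_h$ by (3), and change measure by (5). This gives

$$\mathrm{gap}(p_*)\le3e^{1/2}\ell(\sigma)\le5\ell(\sigma).\tag{6}$$

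**Step 3: Truncation.** Let $r=p_*(\omega)/\bar p(\omega)\in[1/e,e]$ and $y=p_*(\omega)/\pi^*(\omega)$. Then $Y=Y^*-\eta^{-1}\log(y/r)$. Since $|Y^*|\le H+1$ and $\eta\ge1$,

$$(|Y|-B)_+\le\eta^{-1}(|\log y|-1)_+\le\eta^{-1}(\log y-1+1/y).$$

The second inequality is immediate for $y\ge1/e$. For smaller $y$ it reduces to $2\log(1/y)\le1/y$, which always holds. Because $\mathbb E^{p_*}[1/y]\le1$, we get $\mathbb E^{p_*}(|Y|-B)_+\le\mathrm{gap}(p_*)$. Therefore

$$\mathbb E^{\bar p}\big[|r-1|\,(|Y|-B)_+\big]=\mathbb E^{p_*}\big[|1-1/r|\,(|Y|-B)_+\big]\le2\,\mathrm{gap}(p_*).\tag{7}$$

**Step 4: One update.** Put $K=\mathbb E^{p_*}\log r=\mathbb E^{\bar p}\phi(r)$ and $\xi=\xi_{M^*}$. Since $Y=Y_{p_*}+\eta^{-1}\log r$,

$$\mathbb E^{\bar p}[(r-1)Y]=\mathrm{gap}(\bar p)-\mathrm{gap}(p_*)+K/\eta.$$

With (7), this gives $\mathbb E\xi\ge\mathrm{gap}(\bar p)-3\,\mathrm{gap}(p_*)+K/\eta$.

For $r\le e$ we have $\phi(r)\ge(r-1)^2/(2e)$. Hence $\lambda\,\mathbb E\xi^2\le6\lambda B^2K=K/\eta$. Also $|\lambda\xi|\le1/2$, so $\log(1+\lambda\xi)\ge\lambda\xi-\lambda^2\xi^2$. Using (6),

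$$\mathbb E\log(1+\lambda\xi)\ge\lambda\big[\mathrm{gap}(\pi_t)-15\,\ell(\sigma_t)\big].$$

**Step 5: Summation.** Every factor $1+\lambda\xi_M$ is positive and $\sum_Mq(M)\xi_M=0$, so $q$ remains a probability vector. The weight of $M^*$ starts at $1/N$. Hence the sum of $\log(1+\lambda\xi)$ over all episodes is at most $\log N$. Taking expectations completes the proof. ∎

**Proof of Theorem 4.1.** By (5), the acceptance probability in step 4 is at most one. By the density formula in Step 1, an episode is accepted with probability exactly $1/2$ given the past, and an accepted $\omega$ has exactly its law under $\sigma$.

The priced learner therefore sees a correctly distributed run of the priced problem. It supplies at most $T$ policies, and each is used for at most two episodes in conditional expectation. Proposition A.2 gives the upper bound.

For the lower bound, take any regularized learner and play $A=\arg\max(G+\log\pi_t(\cdot|s))$ in the priced problem. Then $A\sim\pi_t(\cdot|s)$, so the learner receives valid trajectories. Both $G(A)+\log\pi_t(A|s)$ and $\max Z$ are standard Gumbel variables. By (3), the conditional mean of $\eta g_h$ is therefore $\mathrm{KL}(\pi_t(\cdot|s_h)\|\pi^*(\cdot|s_h))$. By (2), $\ell(\sigma_t)\le\mathrm{gap}(\pi_t)$. ∎

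## Appendix B. Proofs of the Upper Bounds

Fix a task and let $\Delta=1/(64\eta H^2)$. All probes in this appendix use allowed actions. We let $\bar M$ be any environment, possibly outside $\mathcal M$ and dependent on the prompt. Define

$$F_M=\Big\{s:\ \max_{a\text{ allowed}}|Q_M(s,a)-Q_{\bar M}(s,a)|>4H\Delta\Big\}.$$

**Lemma B.1.** For each nonterminal state $s$ there is a reward function $u$ with values in $[0,1]$ such that:

- every probe at $s$ has $\mathbb E_{\bar M}u=1/2$;
- for every $M$ with $s\in F_M$, some probe $z(M,s)$ at $s$ has $|\mathbb E_Mu-1/2|>2\Delta$.

In particular, $\mathrm{TV}_{z(M,s)}(M,\bar M)>2\Delta$.

*Proof.* Number the steps so that $s_1=s$. Let

$$W=\sum_j\big[V_{\bar M}(s_{j+1})-Q_{\bar M}(s_j,a_j)\big],\qquad u=\frac12+\frac W{2H}.$$

Then $|W|\le H$, and $W$ has mean zero under $\bar M$ for every policy. Telescoping as in (1) gives

$$Q_M(s,a)-Q_{\bar M}(s,a)=\max_{\pi:\,a_1=a}\mathbb E_M^\pi\Big[W-\frac1\eta\sum_{j\ge2}\mathrm{KL}\big(\pi(\cdot|s_j)\|\pi_{\bar M}(\cdot|s_j)\big)\Big].$$

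This is at most $\max_\pi\mathbb E^\pi_MW$. Following $\pi_{\bar M}$ after the first step shows that it is at least $\min_\pi\mathbb E_M^\pi W$. Both extremes are attained by deterministic policies. So if $s\in F_M$, some probe has $|\mathbb E_MW|>4H\Delta$. ∎

A *probing rule* maps each state $s$, possibly at random, to a probe at $s$ or to "no probe". Given a sub-probability measure $\bar\rho$ on nonterminal states, define

$$I(M)=\sum_s\bar\rho(s)\,\mathbb E\big[D_z(M,\bar M)\,\mathbf 1\{\text{a probe }z\text{ is chosen at }s\}\big].$$

**Lemma B.2 (Probing rules).** Let $\epsilon\in(0,1]$. There is a rule with $I(M)\ge\epsilon/\theta$ for all $M\in\mathcal M$ satisfying $\bar\rho(F_M)\ge\epsilon$, in each of two forms:

(a) $\theta=34(\mathfrak s(\Delta)+\Delta^{-2})$, and the rule probes with $\bar\rho$-probability at most $\epsilon$;

(b) $\theta=252(S(\Delta)+\Delta^{-2})$.

*Proof of (a).* Let $\mathcal M'=\{M\in\mathcal M:\bar\rho(F_M)\ge\epsilon\}$. If it is empty, never probe. Otherwise, for $M\in\mathcal M'$, consider the rule that chooses $z(M,s)$ with probability $\epsilon/\bar\rho(F_M)$ at each $s\in F_M$. It probes with probability exactly $\epsilon$. Let $\nu_M$ be the law of its probe, given that it probes.

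We claim that for every distribution $q$ on $\mathcal M'$,

$$v:=\mathbb E_{M,M'\sim q}\,\mathbb E_{z\sim\nu_{M'}}D_z(M,\bar M)\ge1/\theta,$$

where $M$ and $M'$ are independent. Given the claim, the minimax theorem provides a mixture of these rules with $I(M)\ge\epsilon/\theta$ for all $M\in\mathcal M'$.

Suppose that $v<1/\theta$, and put $m=2(\mathfrak s(\Delta)+1)$. Draw $M_0,\dots,M_m$ independently from $q$, and then draw $z_i\sim\nu_{M_i}$ for $i\ge1$. Call $i\ge1$ *bad* if $D_{z_i}(M_0,\bar M)>\Delta^2$, or if the sum in Definition 3.3 exceeds $1$.

For $j\ne i$, the triangle inequality through $\bar M$ gives $\mathbb ED_{z_i}(M_j,M_0)\le4v$. By Markov's inequality, $i$ is bad with probability at most $v(\Delta^{-2}+8m)\le1/2$. So some outcome has at least $\mathfrak s(\Delta)+1$ indices that are not bad. For each of them, Lemma B.1 gives $\mathrm{TV}_{z_i}(M_i,M_0)>2\Delta-\Delta$. These indices form a star, which is a contradiction.

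*Proof of (b).* Fix $s$ and take $u$ from Lemma B.1. For each of the two rewards $u$ and $1-u$, consider the following test, with all episodes starting at $s$.

1. Run the learner of Definition 3.1 for $S(\Delta)$ episodes. Extend it arbitrarily to transcripts that are impossible under $\mathcal M$.
2. Run its output for $\lceil6/\Delta^2\rceil$ episodes.
3. Accept if their average reward is at most $1/2+\Delta/2$.

The test uses $T_1\le7(S(\Delta)+\Delta^{-2})$ episodes. Randomized policies are mixtures of deterministic ones, so we may regard each episode as running a probe $z_t$.

By Hoeffding's inequality, both tests accept under $\bar M$ with probability at least $19/20$. Now let $M\in\mathcal M$ have $s\in F_M$. One of the two rewards has optimal value above $1/2+2\Delta$ under $M$. Its test accepts under $M$ with probability at most $1/10+1/20$. For that test, Lemma D.1 gives

$$\mathbb E_{\bar M}\sum_tD_{z_t}(M,\bar M)\ge\frac7{120}>\frac1{18}.$$

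Define the rule at $s$ by picking one of the two tests uniformly, simulating it under $\bar M$, and returning the probe of a uniformly random episode. Then $\mathbb ED_z(M,\bar M)\ge1/(36T_1)\ge1/\theta$ whenever $s\in F_M$. Summing over $s$ proves (b). ∎

Say that $M$ *errs* at $s$ if $\max_{a\text{ allowed}}|Q_M(s,a)-Q^*(s,a)|>8H\Delta=1/(8\eta H)$.

**Lemma B.3 (One block).** Fix a baseline, a step $h$, numbers $\epsilon,\delta\in(0,1]$, and either form of Lemma B.2. Put $\beta=\log(N/\delta^2)$ and $T_0=\lceil9\theta\beta/\epsilon\rceil$. There is a procedure that uses $T_0$ episodes, each following the baseline except for a possible switch to a probe at step $h$, and returns $\widehat M\in\mathcal M$ such that, with probability at least $1-\delta$,

$$\Pr\nolimits^{\rm baseline}(\widehat M\text{ errs at }s_h)\le5\epsilon.$$

In form (a), the expected number of probes is at most $2T_0\epsilon+2\log N$.

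*Proof.* The *record* of an episode is its trajectory and the probe chosen, if any. It omits the prices. Let $q_t$ be the posterior on $\mathcal M$ given the earlier records of the block, under a uniform prior.

Let $\bar M_t$ be the environment that draws $M\sim q_t$ at the start of an episode and then follows it. This is an environment in our sense, because states are histories. Let $\bar\rho_t$ be the law of $s_h$ under $\bar M_t$ and the baseline, restricted to nonterminal states. In episode $t$, use the rule of Lemma B.2 for $(\bar M_t,\bar\rho_t)$.

Let $P_t^M$ be the law of the record under $M$. Its law under $\bar M_t$ is $\bar P_t=\sum_Mq_t(M)P_t^M$. Put $D_t(M)=D(P_t^M,\bar P_t)$, and return a minimizer $\widehat M$ of $\sum_tD_t(M)$.

Along the observed records, $\prod_t\bar P_t/P_t^{M^*}\ge1/N$. The conditional mean of $\sqrt{\bar P_t/P_t^{M^*}}$ is $1-D_t(M^*)/2\le e^{-D_t(M^*)/2}$. Together these give

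$$\mathbb E\exp\Big(\frac12\sum_tD_t(M^*)\Big)\le\sqrt N.$$

Hence $\sum_tD_t(M^*)$ has mean at most $\log N$, and it is at most $\beta$ with probability at least $1-\delta$. On the latter event, some $t$ satisfies

$$D_t(\widehat M)+D_t(M^*)\le2\beta/T_0<\epsilon/(4\theta).\tag{8}$$

We next show that $I(M)\le4D_t(M)$ for the rule of episode $t$. Let $P'$ draw the history up to $s_h$ from $\bar P_t$, and the rest of the record as under $M$. The rule's choice has the same conditional law under $P'$ and $\bar P_t$, so $I(M)\le D(P',\bar P_t)$. Also, $D(P',P_t^M)$ is the distance between the marginals of $\bar P_t$ and $P_t^M$ on that history, so it is at most $D_t(M)$. The triangle inequality gives $I(M)\le4D_t(M)$.

By (8) and Lemma B.2, both $F_{\widehat M}$ and $F_{M^*}$, defined relative to $\bar M_t$, have $\bar\rho_t$-mass below $\epsilon$. The model $\widehat M$ can err only on their union. Under $M^*$, this union has probability at most $4\epsilon+2D_t(M^*)\le5\epsilon$.

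In form (a), episode $t$ probes with probability at most $\epsilon$ under $\bar P_t$, and hence at most $2\epsilon+2D_t(M^*)$ under $M^*$. Summing proves the last claim. ∎

**Lemma B.4 (Stability).** For a baseline, let $\mathcal E_h$ be the event that $\widehat M_j$ errs at $s_j$ for some $j\le h$. The probabilities of $\mathcal E_h$ under the baseline and under $\pi^*$ are within a factor $2$ of each other. Moreover, $\ell(\text{baseline})\le2H\Pr^{\rm baseline}(\mathcal E_H)$.

*Proof.* Where $\widehat M_j$ does not err, $|\log(\pi_{\widehat M_j}/\pi^*)|\le1/(4H)$. So for each history ending at the first error, the two probabilities are within a factor $e^{1/4}<2$. Summing over these histories proves the first claim.

The baseline's action satisfies $g_j\le2\max_a|Q_{\widehat M_j}(s_j,a)-Q^*(s_j,a)|$. This is at most $1/(4\eta H)$ where $\widehat M_j$ does not err, and at most $2$ everywhere. ∎

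**Proof of Theorem 5.2.**

**Pruning.** For parts (a) and (b), first delete every action with $\pi_{\rm ref}(a|s)<e^{-\eta}/(|\mathcal A|HT)$. Renormalize to obtain a reference $\pi'_{\rm ref}$, with objective $J'$. The mass deleted at any state is at most $e^{-\eta}/(HT)$.

Every policy of the pruned task therefore has $J(\pi)\ge J'(\pi)-1/T$. Also, for any $Q$ with values in $[0,1]$,

$$\sum_a\pi_{\rm ref}\,e^{\eta Q}\le\Big(1+\frac1{HT}\Big)\sum_a\pi'_{\rm ref}\,e^{\eta Q}.$$

Backward induction gives $\max J\le\max J'+1/T$. So pruning costs at most $2$ in regret, and we work with the pruned task.

A probe ignores the prices. By (3), its action $a$ has conditional mean suboptimality $\eta^{-1}\log(1/\pi^*(a|s))$. Since $\pi^*\ge e^{-\eta}\pi'_{\rm ref}$, this is at most $\Lambda$. Thus an episode of a block has expected lenient loss at most

$$\ell(\text{baseline})+H\Lambda\Pr(\text{probe}).\tag{9}$$

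**Part (a).** Run Algorithm 2 with form (a) and $\delta=T^{-2}$. Consider a block in an epoch $k\ge1$, with $\epsilon=2^{-k}$, and suppose all earlier blocks succeeded.

The law of $s_j$ under the baseline depends only on $\widehat M_1,\dots,\widehat M_{j-1}$. These stay fixed from block $j$ to the end of the epoch. Hence, under the baseline, the models already replaced in this epoch err with total probability at most $5H\epsilon$. By Lemma B.4, this probability is at most $10H\epsilon$ under $\pi^*$.

The same argument for epoch $k-1$ shows that the models not yet replaced err with probability at most $20H\epsilon$ under $\pi^*$. Applying Lemma B.4 to the current baseline gives

$$\ell(\text{baseline})\le2H\cdot2\cdot30H\epsilon=120H^2\epsilon.$$

This bound also holds trivially for $k=0$. By (9) and Lemma B.3, the block has expected lenient loss at most

$$120H^2T_0\epsilon+H\Lambda(2T_0\epsilon+2\log N)=O(H^2\Lambda\theta\beta).$$

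Since $T_0\ge2^k$, only $O(H\log T)$ blocks begin within $T$ episodes. Some block fails with probability at most $1/T$, which adds at most $2H$ to the expected baseline loss. The bound on probes holds regardless of failures. Thus $\mathrm{Len}_\eta(T;\tau)=O(H^3\Lambda\theta\beta\log T)$. Now apply Theorem 4.1. Its additive term is dominated because $\theta\ge\eta$.

**Part (b).** Use form (b), with $\delta=T^{-2}$ and $\epsilon=\sqrt{\theta\beta\Lambda/T}$. If $\epsilon>1$, the bound $\mathrm{Reg}_\eta(T)\le T$ suffices. Otherwise run one epoch and then keep its final baseline.

By (9), the epoch costs $O(HT_0\cdot H\Lambda)$. By Lemmas B.3 and B.4, the final baseline satisfies

$$\mathbb E\,\ell(\text{baseline})\le10H^2\epsilon+2H^2\delta.\tag{10}$$

The total lenient loss is therefore $O(H^2\sqrt{\theta\beta\Lambda T})$. Apply Theorem 4.1. Its additive term is dominated because $\sqrt{\theta\beta\Lambda T}\ge\theta\beta\ge\eta\log N$.

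**Part (c).** No pruning is needed. Run one epoch with form (b) and $\epsilon=\delta=\varepsilon/(400H^2)$, simulating the prices. By (10), $15\,\mathbb E\,\ell(\text{baseline})\le\varepsilon/2$. Apply Proposition A.2 with this fixed baseline for $\lceil12\eta B^2\log N/\varepsilon\rceil$ further episodes, and return a uniformly random $\pi_t$. Its expected gap is at most $\varepsilon$, and the number of episodes is as stated. ∎

## Appendix C. Proofs of the Lower Bounds and the Trichotomy

**Proof of Theorem 5.3.**

**Part (a).** Let $k=\min\{\mathfrak s(\Delta),\lfloor\sqrt{T/8}\rfloor\}$, and assume $k\ge1$. A subset of a star is a star, so there is a star of size $k$. For each $i$, choose an event $E_i$ whose probability under probe $z_i$ is larger under $M_i$ than under $M_0$ by more than $\Delta$.

The task is uniform over $k$ prompts. Prompt $i$ starts at the state of $z_i$ and allows two choices:

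- stop at once, with reward $\Pr_{M_0}(E_i)+\Delta/2$;
- follow $z_i$ to the end, with reward $\mathbf 1_{E_i}$.

Under $M_0$, following any probe is a $\Delta/2$-mistake. Under $M_i$, stopping at prompt $i$ is one.

Fix a learner, and let $n_j$ be the expected number of times it follows $z_j$ under $M_0$. If $\sum_jn_j\ge k/100$, we are done. Otherwise put $\Sigma_i=\sum_jn_jD_{z_j}(M_i,M_0)$. The star condition and $D\le2$ give $\sum_iD_{z_j}(M_i,M_0)\le3$ for each $j$. Hence

$$\sum_i(n_i+6\Sigma_i)\le19\sum_jn_j\le0.19k,$$

and some $i$ has $n_i+6\Sigma_i\le0.19$.

Let $E$ be the event that prompt $i$ appears at least $T/(2k)$ times and the learner always stops there. Since $T/k\ge8$, Chebyshev's and Markov's inequalities give $\Pr_{M_0}(E)\ge1/2-n_i$. Lemma D.1 then gives $\Pr_{M_i}(E)\ge(0.5-0.19)/4>0.07$. So the expected number of mistakes under $M_i$ is at least $0.07\,T/(2k)\ge k/100$.

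**Part (b).** Given a task, replace each reference policy by the uniform distribution on its allowed actions. This leaves standard RL unchanged. The total KL penalty of any policy is now at most $H\log|\mathcal A|/\eta$, so

$$Q^*\le Q^{\rm std},\qquad V^*\ge V^{\rm std}-H\log|\mathcal A|/\eta.\tag{11}$$

Put $y=\eta\Delta/4$, and let $U$ be the set of $\Delta$-mistakes at a state $s$. By (11),

$$\pi^*(U|s)\le e^{-\eta\Delta+H\log|\mathcal A|}\le e^{-2y}.$$

The Donsker–Varadhan inequality, applied to $y\mathbf 1_U$, gives

$$\mathrm{KL}\big(\pi(\cdot|s)\|\pi^*(\cdot|s)\big)\ge y\,\pi(U|s)-\log\big(1+e^y\pi^*(U|s)\big)\ge y\,\pi(U|s)-e^{-y}.$$

Sum this over all steps, using (2) and $HTe^{-y}\le1$. Under every $M^*$, the regret of any learner is at least $\Delta/4$ times its expected number of mistakes, minus $1$.

**Part (c).** Suppose $\mathrm{Reg}_\eta(T)<\Delta T/20$. Given a single-prompt task, use the uniform reference as in part (b). Run a learner with regret at most $\Delta T/20$, and return a uniformly random $\pi_t$. By (11) and $J(\pi)\le\mathbb E^\pi R$, its expected standard suboptimality is at most $\Delta/20+\Delta/20$. Markov's inequality gives $S(\Delta)\le T$, a contradiction. ∎

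**Proof of Theorem 5.1.** We first show that four statements are equivalent:

1. $\kappa<1/2$;
2. $\mathfrak s(\Delta)\le\mathrm{poly}(n,1/\Delta)$;
3. $\mathrm{Reg}_\eta(T)\le\mathrm{poly}(n,\eta)\log^3T$;
4. the family is mistake-bounded.

Theorem 5.2(a) gives $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate, and Theorem 5.3(b) gives $3\Rightarrow4$.

For the remaining implications, let $m=\mathfrak s(\Delta)\ge1$ and $T=8m^2$. Theorem 5.3(a) gives $\mathrm{Mis}(\Delta/2,T)\ge m/100$. Under statement 4, this yields $m\le\mathrm{poly}(n,1/\Delta,\log(8m^2))$, and so statement 2 holds.

Under statement 1, take $\eta=8(H\log|\mathcal A|+\log(HT))/\Delta$. Theorem 5.3(b) gives, for some fixed $b<1/2$,

$$\Delta m/800-1\le\mathrm{Reg}_\eta(T)\le\mathrm{poly}\big(n,1/\Delta,\log(8m^2)\big)\,m^{2b}.$$

Since $2b<1$, statement 2 again follows.

Next, suppose that $\mathrm{Reg}_\eta(T)\le\mathrm{poly}(n,\eta)T^b$ for some $b<1$. Take $\eta=1+20H\log|\mathcal A|/\Delta$. Then some $T\le\mathrm{poly}(n,1/\Delta)$ has $\mathrm{Reg}_\eta(T)<\Delta T/20$, and Theorem 5.3(c) gives $S(\Delta)\le T$. Thus $\kappa<1$ implies learnability. In particular, mistake-bounded families are learnable.

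Conversely, learnability gives $\mathrm{Reg}_\eta(T)\le\mathrm{poly}(n,\eta)\sqrt T\log T$ by Theorem 5.2(b). Since $\kappa\le1$ always, the three cases and their exponents follow. ∎

## Appendix D. Auxiliary Lemmas

Both lemmas are standard in substance. We include proofs for completeness.

**Lemma D.1 (Adaptive testing).** Let $P_0$ and $P_1$ be two laws of an adaptive experiment with finitely many rounds and the same internal randomness. Let $D_t$ be the distance $D$ between their conditional laws in round $t$, and put $\Sigma=\mathbb E_0\sum_tD_t$. Then every event $E$ satisfies

$$P_1(E)\ge\tfrac14\big(P_0(E)-6\Sigma\big).$$

*Proof.* Let $X_t$ be the square root of the likelihood ratio $P_1/P_0$ of the first $t$ rounds. Under $P_0$, $X_t^2$ is a supermartingale, and the conditional mean of $X_t$ is $X_{t-1}(1-D_t/2)$. Let $\nu$ be the first round with $|X_t-1|>1/2$, or the last round if there is none. Then

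$$\mathbb E_0(X_\nu-1)^2\le2-2\,\mathbb E_0X_\nu=\mathbb E_0\sum_{t\le\nu}X_{t-1}D_t\le\tfrac32\Sigma.$$

So $|X_\nu-1|>1/2$ has $P_0$-probability at most $6\Sigma$. Outside this event, the final likelihood ratio is at least $1/4$. ∎

**Lemma D.2 (Low-rank MDPs are learnable).** Suppose every $M\in\mathcal M$ is Markov in the latest observation, with a transition matrix of rank at most $d$ at each step. Then $S(\Delta)\le\mathrm{poly}(d,|\mathcal A|,H,\log N,1/\Delta)$.

*Proof.* We follow the coverability argument of Xie et al. (2023). At each step, choose a basis of maximal volume among the rows of the true transition matrix. By Cramer's rule, every row is at most the sum of these basis rows. So under every policy, the law of the observation–action pair at a given step is dominated by a fixed measure $\zeta$ of mass $C\le d|\mathcal A|$.

Keep the models whose log-likelihood at each step is within $\log(100NH)$ of the maximum. In episode $t$, play the optimal policy of the retained model $M_t$ with the highest optimal value. Fix a step. Let $\rho_t$ be its observation–action law in episode $t$, and let $e_t$ be the total variation distance between the transitions of $M_t$ and $M^*$.

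Apply Ville's inequality to the likelihood ratios and their square roots, with a union bound over models and steps. With probability at least $0.98$, $M^*$ is always retained and

$$\sum_{i<t}\mathbb E_{\rho_i}e_t^2\le\beta_0=O(\log(NH))$$

for all $t$ and all steps.

Put $w_t=\zeta+\sum_{i<t}\rho_i$. By Cauchy–Schwarz and $\rho_t\le\zeta\le w_t$,

$$\sum_{t\le T}(\mathbb E_{\rho_t}e_t)^2\le(C+\beta_0)\sum_x\sum_{t\le T}\frac{\rho_t(x)^2}{w_t(x)}\le2C(C+\beta_0)\log(1+T).$$

By optimism and a step-by-step coupling, the suboptimality in episode $t$ is at most the sum over steps of $\mathbb E_{\rho_t}e_t$. The average suboptimality is therefore at most $H\sqrt{2C(C+\beta_0)\log(1+T)/T}$. For a polynomially large $T$ this is at most $\Delta/20$. A uniformly random iterate is then $\Delta$-optimal with probability at least $9/10$. ∎
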